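# Detection of Repeated Signal Segments of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many applications a short signal of unknown shape occurs several times, at unknown locations, in a long noisy record. We ask how many repetitions make up for not knowing the shape. For $K$ sparse copies of length $d$ among $n$ observations, the answer is governed by an effective dimension $l$, which equals $d$ for arbitrary signals and can be much smaller for smooth ones. The rate of detection for a known shape is recovered exactly when $K\gtrsim l/\log n$. For $K\ge l$ the detection boundary is that of $K/l$ copies of a known shape, including the constant. For arbitrary signals we find the sharp boundary throughout the sparse range. In particular, when $d=n^\xi$, a second copy helps if and only if $\xi<2/3$.

**Keywords:** detection boundary, higher criticism, multi-target detection, scan statistics, signal segments.

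## 1 Introduction

Short signals often recur. A fault emits nearly identical seismic waveforms (Brown, Beroza and Shelly, 2008), a neuron fires the same spike many times (Lewicki, 1998), and a micrograph contains many images of one molecule (Bendory et al., 2019). Often neither the waveform nor its locations are known, and a single occurrence is too weak to be seen.

Cai and Yuan (2014) found the optimal rates for detecting one short segment when its shape is known, arbitrary, or smooth. They showed that ignorance of the shape is costly unless the segment is extremely short. Repetition should reduce this cost, since the copies can serve as templates for each other, but they must first be found and aligned. In this paper we determine how repetition trades against knowledge of the shape in the same three settings.

### 1.1 Detection of Repeated Segments

We observe $X_i=\mu_i+\epsilon_i$, $i=1,\dots,n$, with independent $N(0,1)$ errors. A function $f$ on $[0,1]$ gives a vector $\theta=(f(1/d),\dots,f(1))$, extended by zero to all integers. Write $(\tau_a\theta)_i=\theta_{i-a}$. We test $H_0:\mu=0$ against
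$$
H_1:\quad \mu=\sum_{a\in S}\tau_a\theta,\qquad f\in\mathcal F,\quad |S|\ge K, \tag{1}
$$
where $S\subset\{0,\dots,n-d\}$ is unknown and its elements are at least $d$ apart. The *energy* $E$ and *amplitude* $A$ of one copy are given by $E=dA^2=\|\theta\|^2$. We use this empirical norm in all three settings.

Put $L=\log n$ and $N=n/d$. The three classes and their effective dimensions are as follows.

- *Known shape.* $\mathcal F$ consists of the positive multiples of a fixed Riemann integrable $f_0$ with $\int f_0^2=1$. Here $l=1$.
- *Arbitrary signals.* $\mathcal F$ contains all functions. Here $l=d$.
- *Smooth signals.* $\mathcal F=\mathcal H_\alpha(M)$ is defined by $|f^{(\lfloor\alpha\rfloor)}(x)-f^{(\lfloor\alpha\rfloor)}(y)|\le M|x-y|^{\alpha-\lfloor\alpha\rfloor}$, with $\alpha,M>0$ fixed. Here $l=\max\{1,\min\{d,(d/L)^{1/(2\alpha)}\}\}$.

We let $d\to\infty$ with $n$, and assume that the copies are sparse: for some fixed $\kappa>0$,
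$$
1\le K\le n^{-\kappa}\min\{N,\sqrt{Nl}\}. \tag{2}
$$
Section 5 shows that the problem changes character beyond $\sqrt{Nl}$.

The risk of a test is its type I error plus its largest type II error over the alternatives (1) with energy at least $E$. Energy $E$ is *detectable* if the smallest risk tends to 0, and *undetectable* if it tends to 1. We call $E^*$ the *detection boundary* if, for every fixed $\delta\in(0,1)$, energy $(1+\delta)E^*$ is detectable and $(1-\delta)E^*$ is undetectable. An *optimal rate* is defined likewise, with two positive constants in place of $1\pm\delta$.

### 1.2 Summary of Results

Ingster (1997) and Donoho and Jin (2004) showed that the critical squared mean for detecting $k$ nonzero means among $N$ is
$$
\rho(N,k)=\begin{cases}2\big(\sqrt{\log N}-\sqrt{\log k}\big)^2 & \text{if } 1\le k\le N^{1/4},\\ \log(N/k^2)&\text{if } N^{1/4}<k<N^{1/2}.\end{cases} \tag{3}
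$$
Our main result is that in all three settings, whenever $K\gg l/L$,
$$
E^*=\rho(N,k),\qquad k=\max\{K/l,1\}.
$$
Thus $l$ copies of an unknown shape are worth one copy of a known shape. For example, let $d=n^{1/5}$. One arbitrary signal needs energy of order $n^{1/10}\sqrt L$, and one signal of known shape needs $1.6L$. An arbitrary signal repeated $n^{2/5}$ times needs only $0.4L$ per copy.

For arbitrary signals we also obtain the boundary for smaller $K$. With $\psi(y)=y-\log(1+y)$, the full picture is as follows.

| Number of copies | Detection boundary $E^*$ |
|---|---|
| $K$ fixed, $d\gg L$ | $2\sqrt{d\,\min\{\log N,\ (KL-\log d)/K^2\}}$ |
| $1\ll K\ll d/L$ | $2\sqrt{(d/K)\log(n/K)}$ |
| $K\asymp d/L$ | the root of $d\,\psi(KE/d)=2K\log N$ |
| $d/L\ll K\le d$ | $2\log N$ |
| $K\ge d$ | $\rho(N,K/d)$ |

For smooth signals, the optimal rate for the amplitude is, for every $K$,
$$
\gamma=\Big(\frac Ld\Big)^{1/2}+\min\bigg\{\Big(\frac{L}{Kd^2}\Big)^{\frac{\alpha}{4\alpha+1}},\ \Big(\frac{L}{Kd}\Big)^{1/4}\bigg\}. \tag{4}
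$$
At $K=1$ this is the rate of Cai and Yuan (2014).

Several lines of earlier work are related. Sharp boundaries for constant segments were obtained by Arias-Castro, Donoho and Huo (2005) for one segment, and by Kou and Walther (2022) for many. Chan and Walther (2015) look for a sparse mixture at one of exponentially many candidate positions. Their boundary already displays one of our two mechanisms: a search over $e^{l}$ candidates divides both the number of observations and the number of nonzero means by $l$. The second mechanism comes from the shifts. A shape with $l$ degrees of freedom can have $Nl$ distinguishable locations instead of $N$. Together they turn $(Nl,K)$ into $(N,K/l)$.

If the copies are confined to a known grid of disjoint blocks, the problem resembles mixture detection with an unknown direction, studied for bounded energy by Laurent, Marteau and Maugis-Rabusseau (2018), and sparse principal component detection (Berthet and Rigollet, 2013). The second mechanism is then absent. Model (1) itself is known as multi-target detection (Bendory et al., 2019; Balanov, Kreymer and Bendory, 2025), where the emphasis is on estimating a fixed signal in strong noise. Romanov, Bendory and Ordentlich (2021) study estimation as $d\to\infty$ from cyclically shifted copies that have already been extracted. We borrow from them the use of a net of templates, and of random signals with nearly orthogonal shifts.

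Sections 2, 3 and 4 treat known, arbitrary and smooth shapes in turn. Section 5 discusses the scope of the results. Proofs are in Section 6 and the Appendix.

## 2 Repeated Signals of a Known Shape

We begin with the benchmark. For constant $f_0$ it is due to Kou and Walther (2022). The extension to other shapes is routine and comes as a by-product of our proofs.

**Theorem 1.** *Under (2), the detection boundary for a known shape is $\rho(N,K)$.*

From now on $k=\max\{K/l,1\}$. Since $\rho(N,k)\ge\log(N/k^2)$, condition (2) gives $\kappa L\le\rho(N,k)\le 2L$. For a known shape, therefore, sparse repetition changes only the constant.

## 3 Arbitrary Signals

We use two detectors. For later use they are defined on a sequence $Y_1,\dots,Y_{n_*}$ with windows $Y^{(b)}=(Y_{b+1},\dots,Y_{b+w})$, $0\le b\le n_*-w$, where $n_*\le 3Nw$. In this section $Y=X$, $n_*=n$ and $w=d$.

The *pooled scan* is linear across copies and quadratic within them:
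$$
Q_j=\max\ j^{-1}\big\|Y^{(b_1)}+\dots+Y^{(b_j)}\big\|^2,
$$
the maximum being over all sets of $j$ disjoint windows. Its basic form rejects $H_0$ when
$$
Q_K>w+2\sqrt{wx}+2x,\qquad x=K\log(en_*/K)+\sqrt L. \tag{5}
$$

When copies are plentiful, it is better to rely on the few that the noise happens to reinforce. Let $\mathcal U$ be an $\varepsilon$-net of the unit sphere of $\mathbb R^w$ with at most $(3/\varepsilon)^w$ points. Put
$$
\zeta=\min\big\{\sqrt{2\log N},\,2\sqrt{\rho(N,k)}\big\},\qquad I_j(u)=\mathbf 1\Big\{\max_{jw\le b<(j+1)w}|\langle u,Y^{(b)}\rangle|>\zeta\Big\}.
$$
The *counting scan* rejects $H_0$ when, for some $u\in\mathcal U$, with $j$ running either over the even or over the odd indices,
$$
\sum_j\big(I_j(u)-\mathbb E_0I_j(u)\big)>\sqrt{6Nwe^{-\zeta^2/2}x}+x,\qquad x=w\log(3/\varepsilon)+L. \tag{6}
$$
This is higher criticism at a single level, applied to every template. The constant $\varepsilon$ is chosen small in terms of $\delta$.

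**Theorem 2.** *Assume (2) and $K\gg d/L$. The detection boundary for arbitrary signals is $\rho(N,\max\{K/d,1\})$. It is attained by rejecting when (5) or (6) holds.*

With fewer copies, one must choose between searching for one of them and searching for all of them. For $1\le j\le K$ define $h_j$ and $E_j>0$ by
$$
h_j=\log N+(j-1)\log(n/K),\qquad \frac d2\,\psi\Big(\frac{jE_j}{d}\Big)=h_j. \tag{7}
$$

**Theorem 3.** *Assume (2) and $K=O(d/L)$. The detection boundary for arbitrary signals is $\min\{E_1,E_K\}$. It is attained by thresholding $Q_1$ or $Q_K$.*

The two theorems give the table in Section 1.2, and the rate $E\asymp L+\sqrt{dL/K}$.

The form of $h_j$ reflects an asymmetry. The first copy need only be located to within a fraction of $d$, whereas every further copy must be aligned with it exactly. For fixed $K\ge2$ and $d=n^\xi$ with $0<\xi<1$, the boundary is
$$
E^*=2\sqrt{dL\,\min\{1-\xi,\ (K-\xi)/K^2\}}.
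$$
Hence $K$ copies are easier to detect than one if and only if $\xi<K/(K+1)$. For longer signals, alignment costs at least as much as pooling gains.

## 4 Smooth Signals

As in Cai and Yuan (2014), we exploit smoothness by binning. For a bin size $m$, let
$$
Y_b=m^{-1/2}\sum_{(b-1)m<i\le bm}X_i,\qquad n_*=\lfloor n/m\rfloor,\qquad w=\lfloor (d+1)/m\rfloor-1 .
$$
Then $w\le d/m$, and $n_*\le3Nw$ as long as $w\ge1$. Different copies meet the bins in different phases. The next lemma shows that they nevertheless remain nearly identical.

**Lemma 1.** *Fix $\varepsilon\in(0,1/4)$, and let $c>0$ be small enough in terms of $\varepsilon$ and the class. Take $m=\lfloor cd\rfloor$ for a known shape, $m=1$ for arbitrary signals, and $m=\max\{1,\lfloor cd\min(1,A_0^{1/\alpha})\rfloor\}$ for smooth signals of amplitude at least $A_0$. For large $d$, under (1), there are a unit vector $u\in\mathbb R^w$ and $K$ disjoint windows whose mean vectors lie within $\varepsilon\|\theta\|$ of $\|\theta\|u$.*

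With $A_0^2=\kappa L/d$ we get $w=O(l)$, which explains the definition of $l$.

**Theorem 4.** *Assume (2) and $K\gg l/L$. The detection boundary for $\mathcal H_\alpha(M)$ is $\rho(N,\max\{K/l,1\})$. It is attained by applying (5) and (6) to the binned data.*

**Theorem 5.** *Under (2), the optimal rate for the amplitude over $\mathcal H_\alpha(M)$ is the quantity $\gamma$ in (4). It is attained by applying (5) to the binned data.*

By Theorem 5, $\gamma\asymp(L/d)^{1/2}$ exactly when $K\gtrsim l/L$. Repetition also raises the degree of smoothness needed for smoothness to be useful. For $d=n^\xi$ and one copy, the critical degree is $1/4$. For $K=d^{\,b}$ with $0<b<1$ it is $(1+b)/4$. For $K\ge d$, smoothness can affect only the constant, and only if $\alpha>1/2$.

## 5 Discussions

The bound $\sqrt{Nl}$ in (2) cannot be improved by a power of $n$. Suppose that $K\ge n^{\kappa}\sqrt{Nl}$, and apply Lemma 1 with $A_0^2=n^{-b}/d$. If $b>0$ is small enough, then $w\le ln^{\kappa/2}$ and $Kn^{-b}\gg\sqrt{n_*}$. The statistic $\|Y\|^2$ has $n_*$ degrees of freedom and noncentrality at least $(1-\varepsilon)^2KE$, so it detects energy $n^{-b}$. In contrast, $\rho(N,K/l)\ge\log l$ whenever $K\ge l$ and (2) holds. When $l$ is a power of $n$, the ratio $E^*/L$ therefore jumps to zero at the end of the sparse range. For a known shape it decreases to zero continuously.

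Our detectors use $d$ and $K$. Adding $2L$ to $x$ in (5) and (6) pays for a union bound over all pairs $(d,K)$. This preserves the rates, and also the boundary $\rho(N,k)$ when $K\to\infty$.

Two matters are left open. For smooth signals with $K=O(l/L)$ we obtain the rate but not the constant. Also, the scans search over sets of $K$ windows or over $e^{O(l)}$ templates, and we do not claim that the boundaries can be attained in polynomial time. The analogy with sparse principal components suggests that in general they cannot.

## 6 Proofs

All statements concern limits of the risk, so we may pass to subsequences. Constants $c,C>0$ may change from line to line. We use the bounds
$$
\mathbb P(\chi^2_w>w+2\sqrt{wx}+2x)\le e^{-x},\qquad \mathbb P(\chi^2_w<w-2\sqrt{wx})\le e^{-x} \tag{8}
$$
of Laurent and Massart (2000), and the Chernoff bound $\mathbb P(\chi^2_w>w(1+y))\le e^{-w\psi(y)/2}$. Four further facts are needed.

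**(a) Power.** Let $z\gg\sqrt w$. By Chebyshev's inequality, a $\chi^2_w$ variable with noncentrality at least $(1+c)z$ exceeds $w+z$ with probability tending to one.

**(b) Second moments.** Let $\Lambda$ be the likelihood ratio of a prior that gives probability $1-o(1)$ to the alternative. If $0\le\tilde\Lambda\le\Lambda$, $\mathbb E_0\tilde\Lambda\to1$ and $\mathbb E_0\tilde\Lambda^2\le1+o(1)$, then $\mathbb E_0|\Lambda-1|\to0$, so the alternative is undetectable.

**(c) Flat spectra.** Write $\hat\theta(\omega)=\sum_j\theta_je^{ij\omega}$. Parseval's identity gives $\|\theta*y\|\le\|\hat\theta\|_\infty\|y\|$. Suppose that $\theta$ has length at most $n$ and independent entries, either scaled random signs or centered normals, with total variance $O(L)$. Then $\|\hat\theta\|_\infty\le L^2$ with probability tending to one. This is the Salem–Zygmund argument: use the sub-Gaussian tail bound at $O(n)$ frequencies, and Bernstein's inequality for trigonometric polynomials between them.

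**(d) The sign model.** Let $1\le m\le d$, $d'=\lfloor d/m\rfloor$ and $n'=\lfloor n/m\rfloor$. Let $\varphi\in C^\infty(\mathbb R)$ be positive on $(0,1)$ and zero elsewhere. Then $\sigma_m^2=\sum_{i\le m}\varphi^2((i-\frac12)/m)\ge cm$. For $\vartheta\in\{\pm\sqrt{E/d'}\}^{d'}$, the function
$$
f(x)=\sigma_m^{-1}\sum_{j=1}^{d'}\vartheta_j\,\varphi\Big(\frac{xd-1/2}{m}-j+1\Big)
$$
has energy $E$. The bumps have disjoint supports, so $f\in\mathcal H_\alpha(M)$ provided that
$$
\sqrt{E/d}\,(d/m)^\alpha\le c_0(\alpha,M). \tag{9}
$$
Place copies of $f$ at multiples of $m$, and project each bin on the normalized bump. The projections are sufficient and follow model (1) with parameters $(n',d')$ and signal $\vartheta$. We call this the sign model. Locations in it that are at least $2d'$ apart and at most $n'-2d'$ correspond to admissible locations in the original model.

### 6.1 Many copies

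We prove Theorems 1, 2 and 4 together. Write $\rho=\rho(N,k)$.

#### 6.1.1 Lower bound

We show that $E=(1-\delta)\rho$ is undetectable for *every* $K$ satisfying (2). Let $D=\min\{K,l\}$, so that $K=kD$ and $K^2/(ND)\le n^{-\kappa}$. Assume that $\log N/L$, $\log k/L$ and $\log D/L$ converge. Elementary calculus gives
$$
\rho=\sup_{0<v\le1}2\Big(\frac{\log N}{1+v}-\frac{\log k}{v}\Big).
$$
Hence there are fixed $v\in(0,1]$ and $c_1>0$ such that
$$
k(k/N)^ve^{v(1+v)E/2}\le n^{-c_1}. \tag{10}
$$

Suppose first that $D\ge n^c$, which excludes the known shape. Use the sign model with $m=\lceil Cd/D\rceil$. Since $E\le2L$ and $D\le l$, condition (9) holds for large $C$ in the smooth case. Also $d'\asymp D$.

Draw the signal, again denoted by $\theta$, uniformly from $\{\pm\sqrt{E/d'}\}^{d'}$. Cut the sequence into $N_0\asymp N$ blocks of length $3d'$. Independently, each block receives a copy with probability $p=KL/N_0$, at an offset uniform on $\{0,\dots,d'-1\}$. There are at least $K$ copies with probability tending to one. Given $\theta$, the likelihood ratio is
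$$
\Lambda_\theta=\prod_{\text{blocks}}(1-p+pW_\theta),\qquad W_\theta=\frac1{d'}\sum_{a=0}^{d'-1}e^{\langle\tau_a\theta,y\rangle-E/2},
$$
where $y$ denotes the data in the block.

Let $\Omega$ be the set of $\theta$ with $\|\hat\theta\|_\infty\le L^2$ and $|\langle\theta,\tau_t\theta\rangle|\le1$ for all $t\ne0$. For an independent draw $\theta'$, put $r_t=\langle\theta,\tau_t\theta'\rangle$. Each $r_t$, and each $\langle\theta,\tau_t\theta\rangle$ with $t\neq0$, is $E/d'$ times a sum of at most $d'$ independent signs. Hoeffding's inequality and (c) give $\mathbb P(\Omega)\to1$ and
$$
\mathbb P\big(\max_t|r_t|>1\big)\le4d'e^{-d'/(8L^2)}. \tag{11}
$$

We first bound the evidence available to someone who knows $\theta\in\Omega$. In an empty block, $\log(1-p+pW_\theta)$ has nonpositive mean by Jensen's inequality. In an occupied block, separate the true offset and write $W_\theta=e^Z/d'+W'$. Then $Z\sim N(E/2,E)$ and $\mathbb EW'\le e$. Moreover,
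$$
\log(1-p+pW_\theta)\le v^{-1}(pe^Z/d')^v+pW'.
$$
Summing over blocks and using (10), the Kullback–Leibler divergence satisfies
$$
\mathbb E_\theta\log\Lambda_\theta\le N_0p\big\{v^{-1}(p/d')^ve^{v(1+v)E/2}+ep\big\}\le CL^2D\,(n^{-c_1}+n^{-\kappa}). \tag{12}
$$
The negative part of $\log\Lambda_\theta$ has mean at most one. Markov's inequality therefore gives $\mathbb P_\theta(\log\Lambda_\theta>d'/L^3)\to0$, uniformly on $\Omega$.

Let $\tilde\Lambda$ be the prior average of $\Lambda_\theta\mathbf 1\{\theta\in\Omega,\ \log\Lambda_\theta\le d'/L^3\}$. Then $\mathbb E_0\tilde\Lambda\to1$. In $\mathbb E_0\tilde\Lambda^2$, the pairs with $\max_t|r_t|>1$ contribute at most $e^{d'/L^3}$ times the bound in (11), which tends to zero.

For the other pairs in $\Omega^2$, use $e^r-1\le r+r^2$ for $|r|\le1$. Let $\bar\theta=d'^{-1}\sum_{0\le a<d'}\tau_a\theta$. By (c), $\|\bar\theta\|\le L^2/\sqrt{d'}$ and $\sum_tr_t^2\le L^4E$. Thus
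$$
\mathbb E_0W_\theta W_{\theta'}-1=\frac1{d'^2}\sum_{a,a'}(e^{r_{a'-a}}-1)\le\langle\bar\theta,\bar\theta'\rangle+\frac1{d'}\sum_tr_t^2\le\frac{CL^5}{d'}.
$$
It follows that
$$
\mathbb E_0\Lambda_\theta\Lambda_{\theta'}\le\exp\big(CN_0p^2L^5/d'\big)\le\exp\big(CL^7K^2/(ND)\big)\to1,
$$
and (b) applies.

Suppose next that $D=n^{o(1)}$. Fix one signal of energy $E$ in the class, namely a multiple of $f_0$ or a constant. Use $N_0=\lfloor N\rfloor$ blocks of length $d$, with $p=KL/N_0$ and no offsets. The argument for (12), now with $W_\theta=e^Z$, bounds the divergence by
$$
N_0v^{-1}p^{1+v}e^{v(1+v)E/2}\le CL^2D^2n^{-c_1}\to0.
$$
Pinsker's inequality completes the proof.

#### 6.1.2 Upper bound

Let $\|\theta\|^2\ge(1+\delta)\rho$ and $K\gg l/L$. Apply Lemma 1 with $A_0^2=\kappa L/d$, so that $w\le Cl$.

By (8) and a union bound over at most $\binom{n_*}{K}$ sets of windows, test (5) has size at most $e^{-\sqrt L}$. In (6) there are at most $3N$ indicators, those of equal parity are independent, and $\mathbb E_0I_j(u)\le we^{-\zeta^2/2}$. Bernstein's inequality and a union bound show that the size is at most $2/n$.

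Suppose that $k=n^{o(1)}$, so that $\rho\sim2\log N$. Since $l=o(KL)$, the threshold in (5) is at most $w+(2+o(1))K\log N$. The windows from Lemma 1 give noncentrality at least $(1-\varepsilon)^2K\|\theta\|^2$. For small $\varepsilon$, the power tends to one by (a).

Suppose now that $k=K/l\ge n^c$. Put $\pi_0=e^{-\zeta^2/2}$ and $\pi_1=e^{-(\zeta-\sqrt\rho)^2/2}$. In the two cases of (3), $\zeta-\sqrt\rho$ equals $\sqrt{2\log k}$ and $\sqrt\rho$ respectively. In both cases,
$$
k\pi_1=\sqrt{N\pi_0}\ge1,\qquad \zeta-\sqrt\rho\ge c\sqrt L .
$$
Consequently the threshold in (6) is at most $ClL\sqrt{N\pi_0}=CLK\pi_1$. By (2), we also have
$$
\mathbb E_0I_j(u)\le Cl\pi_0=C\pi_1^2K^2/(Nl)\le C\pi_1 .
$$

Take $u\in\mathcal U$ within $\varepsilon$ of the unit vector in Lemma 1. On each of the $K$ windows, $\langle u,Y^{(b)}\rangle$ has mean at least $(1-2\varepsilon)\|\theta\|\ge(1+\delta/4)\sqrt\rho$. By the normal tail estimate, it exceeds $\zeta$ with probability at least $n^{c_2}\pi_1$ for some $c_2>0$. These windows belong to distinct indicators, at least $K/2$ of which have the same parity.

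No other indicator has a smaller mean than under $H_0$. Indeed, the set $\{I_j(u)=0\}$ is symmetric and convex, and shifting a centered normal law cannot increase the probability of such a set (Anderson, 1955).

For that parity, the sum in (6) therefore has mean $\Delta\ge n^{c_2}K\pi_1/4$, which is of larger order than the threshold. Its variance is at most $3Nw\pi_0+\Delta=o(\Delta^2)$. Chebyshev's inequality completes the proof. ∎

### 6.2 Few copies of an arbitrary signal

We prove Theorem 3. We may assume that either $d\gg KL$ or $d\asymp KL$. In both cases $K\le d$, $Kd\le n^{1-\kappa}$ and $\kappa jL\le h_j\le jL$.

#### 6.2.1 Lower bound

Cut the sequence into $K$ zones of length $\lfloor n/K\rfloor$. Independently in each zone $i$, place one copy at a location $a_i$ uniform on the first $R=\lfloor n/K\rfloor-2d\ge n/(2K)$ positions. Draw $\theta\sim N(0,sI_d)$, where $sd=E=(1-\delta)\min\{E_1,E_K\}$. Then $\|\theta\|^2/E\to1$ in probability, which suffices because $\delta$ is arbitrary. Put $\lambda=Ks$. By (7), $\lambda=O(1)$ and $\lambda^2d=O(KL)$.

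For $U\subset\{1,\dots,K\}$ let $V_U=\sum_{i\in U}\tau_{a_i}$, viewed as an $n\times d$ matrix. Given the locations, the likelihood ratio of the zones in $U$ is
$$
\Lambda_U=(1+|U|s)^{-d/2}\exp\bigg\{\frac{s\|V_U^\top X\|^2}{2(1+|U|s)}\bigg\}.
$$
We omit $U$ when it contains all zones. Following the idea of truncating on subsets (see, e.g., Butucea and Ingster, 2013), let $G$ be the event that
$$
\|V_U^\top X\|^2\le|U|(1+|U|s)\big(d+2\sqrt{dx}+2x\big)\quad\text{for all }U,\qquad x=K\sqrt L. \tag{13}
$$
By (8), $G$ fails under the alternative with probability at most $2^Ke^{-x}\to0$. Note that $\lambda(\sqrt{dx}+x)=o(KL)$.

Primes refer to an independent draw from the prior. Let $t_i=a_i'-a_i$. For $|t|<d$, call $U_t=\{i:t_i=t\}$ a *cluster*, and put $\nu_t=|U_t|$. The Toeplitz matrix $T=V^\top V'$ satisfies
$$
\theta^\top T\theta'=\sum_t\nu_t\langle\theta,\tau_t\theta'\rangle,\qquad \|T\|_{\rm op}\le K,\qquad\|T\|_F^2=\sum_t\nu_t^2(d-|t|).
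$$
For fixed locations and $\lambda\le1/2$, a Gaussian integral gives
$$
\mathbb E_0\Lambda\Lambda'=\mathbb Ee^{\theta^\top T\theta'}=\det(I-s^2TT^\top)^{-1/2}\le\exp\Big(s^2d\sum_t\nu_t^2\Big). \tag{14}
$$
We average over locations with the following lemma.

**Lemma 2.** *Let $t_1,\dots,t_K$ be independent with $\mathbb P(t_i=t)\le1/R$ for all $t$, where $\max\{K,d\}/R=O(n^{-\kappa})$. For any $g\ge0$ with $g(0)=0$,*
$$
\log\mathbb E\exp\Big\{\sum_{|t|<d}g(\nu_t)\Big\}\le2d\sum_{j=1}^K\binom KjR^{-j}\big(e^{g(j)}-1\big). \tag{15}
$$
*On the right side, the terms satisfying*
$$
g(j)\le\min\{\kappa jL/2,\ L^8j^2/K\} \tag{16}
$$
*contribute $o(1)$ in total.*

**The case $d\gg KL$.** Here $\lambda\to0$. Put $\beta=s^2d/4$. By (7),
$$
\beta j^2\le(1-\delta)^2(1+o(1))h_j \tag{17}
$$
for $j=1$ and $j=K$. Since $h_j$ is linear in $j$, this holds for all $1\le j\le K$. In particular $\beta\le L/K$. Call a cluster large if $\nu_t>\eta K$, where $\eta=\kappa/8$. There are at most $1/\eta$ large clusters.

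For a symmetric matrix $B$, put $q(B)=s(X^\top BX-\operatorname{tr}B)/(2+2\lambda)$. If $\|B\|_{\rm op}\le2K$ and $\|B\|_F^2\le4K^2d$, expanding the log determinant gives
$$
\log\mathbb E_0e^{q(B)}=(1+O(\lambda))\,s^2\|B\|_F^2/4=s^2\|B\|_F^2/4+o(KL).
$$
Let $\Pi_U=V_UV_U^\top$. Then $\Lambda=e^{q(\Pi)}/\mathbb E_0e^{q(\Pi)}$ and $\|\Pi\|_F^2=K^2d$. On $G$ we have $q(\Pi_U)\le2\beta|U|^2+o(KL)$.

Take $B=\Pi+\Pi'-\sum_{\rm large}\Pi_{U_t}$, which meets the two norm conditions. The matrices $\Pi_{U_t}$ are mutually orthogonal, and
$$
\langle\Pi,\Pi_{U_t}\rangle=\|\Pi_{U_t}\|_F^2=\nu_t^2d,\qquad\langle\Pi',\Pi_{U_t}\rangle=\nu_t^2(d-|t|),\qquad\langle\Pi,\Pi'\rangle=\|T\|_F^2 .
$$
Hence $\|B\|_F^2\le2K^2d-d\sum_{\rm large}\nu_t^2+2d\sum_{\rm small}\nu_t^2$. Bounding each large $q(\Pi_{U_t})$ on $G$ and integrating $e^{q(B)}$, we obtain
$$
\log\mathbb E_0[\Lambda\mathbf 1_G\Lambda']\le\beta\sum_{\rm large}\nu_t^2+2\beta\sum_{\rm small}\nu_t^2+o(KL).
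$$

If there is a large cluster, the slack in (17) absorbs the error term, because $h_j\ge\kappa\eta KL$ for $j>\eta K$. If there is none, use (14) instead. In either case $\log\mathbb E_0[\Lambda\mathbf 1_G\Lambda']\le\sum_tg(\nu_t)$, where
$$
g(j)=4Lj^2/K\quad(j\le\eta K),\qquad g(j)=(1-\delta)h_j\quad(j>\eta K).
$$
The terms with $j\le\eta K$ satisfy (16). Since $dR^{-j}\le2^jKe^{-h_j}$, the other terms in (15) add up to at most $2K3^Ke^{-\delta\kappa\eta KL}\to0$. Thus (b) applies to the average of $\Lambda\mathbf 1_G$ over locations.

**The case $d\asymp KL$.** Now $E=O(L)$ and $s=O(1/K)$. In addition to truncating on $G$, restrict the integral over $\theta$ to
$$
\Omega=\{\|\theta\|^2\le2E,\ \|\hat\theta\|_\infty\le L^2\}.
$$
By (c), the truncated likelihood ratio still has mean $1-o(1)$. Its second moment is the average, over two sets of locations, of a cross moment that we denote by $J$.

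This time call a cluster large if $\nu_t>K/L^6$, and let $U$ be the union of the large clusters. Then $\sum_{\rm small}\nu_t^2\le K^2/L^6$. For $\theta,\theta'\in\Omega$, the Cauchy–Schwarz inequality and (c) give
$$
\Big|\sum_{\rm small}\nu_t\langle\theta,\tau_t\theta'\rangle\Big|\le KL^{-3}\cdot L^2\sqrt{2E}\le K. \tag{18}
$$
Let $\eta>0$ be a small constant.

If $|U|>\eta K$, keep only the constraint in (13) indexed by $U$. Integrating out the zones outside $U$ produces a factor of at most $e^K$, by (18). Now drop the restriction to $\Omega$. The constraint bounds $\Lambda_U$, and $\mathbb E_0\Lambda'_U=1$. Therefore
$$
\log J\le\frac d2\psi(|U|s)+o(KL)\le(1-\delta)|U|\log(n/K)+o(KL).
$$
The last step uses the convexity of $\psi$, (7), and $h_K\le K\log(n/K)$.

The number of possible values of $(U,(t_i)_{i\in U})$ is at most
$$
\min\big\{(2d)^K,\ (2d)^{L^6}(L^6+1)^K\big\}=e^{o(KL)};
$$
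use the first bound if $K\le L^7$ and the second otherwise. Each value has probability at most $(2K/n)^{|U|}$. The total contribution of $|U|>\eta K$ is thus at most $\exp\{-\delta\eta\kappa KL+o(KL)\}\to0$.

If $|U|\le\eta K$, drop the truncation events and the restriction on $\theta'$, and integrate over $\theta'$. For $\theta\in\Omega$ we have $\|T^\top\theta\|\le|U|\sqrt{2E}+L^2(\sum_{\rm small}\nu_t^2)^{1/2}$. Hence
$$
\log J\le\sup_{\theta\in\Omega}\frac s2\|T^\top\theta\|^2\le\sum_{\rm large}C\eta L\nu_t+\sum_{\rm small}CL^4\nu_t^2/K .
$$
For small enough $\eta$, every summand satisfies (16). By Lemma 2 the contribution is at most $1+o(1)$, and (b) applies.

#### 6.2.2 Upper bound

For a choice of $j\in\{1,K\}$ made below, reject when $Q_j>d+(1+\delta/2)jE_j$. Since $jE_j\ge2\sqrt{dh_j}\gg\sqrt d$, fact (a) shows that the power at energy $(1+\delta)E_j$ tends to one. It remains to bound the size.

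If $d\asymp KL$, then $h_K\sim K\log(n/K)\sim Kh_1$. Convexity of $\psi$ gives $E_K\le(1+o(1))E_1$, so we take $j=K$. By the Chernoff bound, the size is at most $\binom nKe^{-(1+\delta/2)h_K}\to0$.

If $d\gg KL$, take the $j$ with the smaller $E_j$. Then $jE_j\sim2\sqrt{dh_j}$. Fix the differences $b_r-b_1$, and a stretch of at most $\lceil\varepsilon d\rceil$ consecutive admissible values of $b_1$. All sets of windows are covered by at most
$$
\binom n{j-1}(N/\varepsilon+1)\le e^{(1+o(1))h_j}
$$
such choices. With $b_1$ at the start of the stretch, put $Z_i=j^{-1/2}\sum_rX_{b_r+i}$. Under $H_0$, any $d$ consecutive $Z_i$ are independent standard normals. After $a$ steps along the stretch, the statistic equals
$$
\sum_{i=1}^dZ_i^2+\sum_{i=d+1}^{d+a}(Z_i^2-1)-\sum_{i=1}^a(Z_i^2-1).
$$
The bounds (8) come from exponential moments, so by Doob's inequality they also hold for maxima of centered partial sums. With $x=(1+\varepsilon)h_j=o(d)$, the maximum over the stretch is at most
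$$
d+(2+4\sqrt\varepsilon)\sqrt{dx}+4x,
$$
except with probability $3e^{-x}$. For small $\varepsilon$ this is below the threshold, and a union bound finishes the proof. ∎

### 6.3 The rate for smooth signals

We prove Theorem 5. Let $\gamma_2$ be the minimum in (4), and put $D_*=\min\{d,(Kd^2/L)^{1/(4\alpha+1)}\}$. Then $d\gamma_2^2=\sqrt{D_*L/K}$. Also $\gamma_2\le D_*^{-\alpha}$, with equality if $D_*<d$.

#### 6.3.1 Lower bound

If $D_*\le4KL$, then $d\gamma^2=O(L)$, and Section 6.1.1 suffices.

Otherwise $\gamma\le2\gamma_2$. Use the sign model with $m=\lceil d/D_*\rceil$ and $E=c^2d\gamma_2^2$. Then $D_*/4\le d'\le D_*$, and (9) holds for small $c$. Choose the locations by zones as in Section 6.2.1, with $(n',d')$ in place of $(n,d)$. With $s=E/d'$, we have $Ks\le2c^2$ and $s^2d'\le4c^4L/K$.

Because $\cosh y\le e^{y^2/2}$, replacing first $\theta'$ and then $\theta$ by normal vectors of the same variance can only increase $\mathbb Ee^{\theta^\top T\theta'}$. So the bound in (14) holds. For small $c$, the function $g(j)=4c^4Lj^2/K$ satisfies (16) for all $j\le K$. Lemma 2 applies since $K\le d'$ and $Kd'/n'=O(n^{-\kappa})$. Fact (b) gives the claim.

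#### 6.3.2 Upper bound

Apply Lemma 1 with $A_0=\gamma$, which gives $w\le C\max\{1,D_*\}$. Test (5) has size $o(1)$. Its threshold exceeds $w$ by at most
$$
CK\big(L+\sqrt{D_*L/K}\big)\le CKd\gamma^2.
$$
The noncentrality is at least $(1-\varepsilon)^2KdA^2$. By (a), the power tends to one when $A$ exceeds a large multiple of $\gamma$. ∎

## Appendix

### Proof of Lemma 1

The case $m=1$ is immediate. For $m\ge2$, let
$$
\omega=\max_{|t|\le2m-2}\|\tau_t\theta-\theta\|/\|\theta\|.
$$
We first show that $\omega\le\varepsilon/2$ suffices. Let $P$ map a sequence to its normalized sums over the first $w$ bins. A copy at $a$ contains the $w$ bins that follow position $a+t$, where $t=m\lceil a/m\rceil-a<m$. The resulting windows are disjoint. Their means are the vectors $P\tau_{-t}\theta$, each within $\omega\|\theta\|$ of $P\theta$.

The difference $\|\theta\|^2-\|P\theta\|^2$ has two parts. The sum of squares within bins is at most
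$$
\frac1{2m}\sum_{|t|<m}\|\tau_t\theta-\theta\|^2\le\omega^2\|\theta\|^2.
$$
Since $wm\ge d-2m+2$, the energy beyond position $wm$ is at most $\|\tau_{2m-2}\theta-\theta\|^2\le\omega^2\|\theta\|^2$. With $u=P\theta/\|P\theta\|$, each mean is therefore within $(\omega+2\omega^2)\|\theta\|\le\varepsilon\|\theta\|$ of $\|\theta\|u$.

For a known shape, approximate $f_0$ in $L_2$ by a step function. By Riemann integrability, the approximation also holds in the empirical norm for large $d$. Shifting the sampled step function by $t$ changes it by $O(|t|)$ in squared norm. Thus $\omega\le\varepsilon/2$ for small $c$.

For a smooth signal, let $r=\lfloor\sqrt c\,d\min(1,A_0^{1/\alpha})\rfloor$. This is large when $c$ is small, because $m\ge2$. Split $\{1,\dots,d\}$ into cells with lengths in $[r,2r)$. Let $p$ be the piecewise Taylor approximation of $\theta$ of degree $\lfloor\alpha\rfloor$. Then
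$$
\|\theta-p\|\le C\sqrt d\,(r/d)^\alpha\le Cc^{\alpha/2}\|\theta\|.
$$
Let $p_I$ be the restriction of $p$ to a cell $I$. By equivalence of norms on polynomials, its values are at most $Cr^{-1/2}\|p_I\|$ in absolute value, and its increments within $I$ are at most $Cr^{-3/2}\|p_I\|$. Hence $\|\tau_tp_I-p_I\|^2\le C(|t|/r)\|p_I\|^2$ for $|t|\le r$. Each index is in the support of at most two of these differences, so $\|\tau_tp-p\|^2\le C(|t|/r)\|p\|^2$. As $m/r\le2\sqrt c$, we conclude that $\omega\le C(c^{\alpha/2}+c^{1/4})$. ∎

### Proof of Lemma 2

For each $t$,
$$
e^{g(\nu_t)}\le1+\sum_{U\ne\emptyset}\big(e^{g(|U|)}-1\big)\mathbf 1\{t_i=t\text{ for all }i\in U\}.
$$
Multiply over $|t|<d$ and expand. A product of indicators with distinct values of $t$ vanishes unless the sets $U$ are disjoint, in which case its mean is at most $\prod R^{-|U|}$. The expectation is therefore at most
$$
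\Big\{1+\sum_{j=1}^K\binom KjR^{-j}\big(e^{g(j)}-1\big)\Big\}^{2d},
$$
which gives (15).

Put $y=Kn^{\kappa/2}/R=o(1)$. Since $e^g-1\le ge^g$, the terms satisfying (16) add up to at most
$$
\frac{2dL^8}{K}\sum_{j\ge1}\frac{j^2y^j}{j!}\le\frac{CL^8dn^{\kappa/2}}{R}\to0. \qquad ∎
$$
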